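# WHEN ARE BOUNDEDLY UNIFORMLY SUBDIFFERENTIABLE FUNCTIONS REGULAR?

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a boundedly uniformly subdifferentiable function, the remainder in the subgradient inequality may deteriorate as the subgradient grows. We determine exactly which rates of deterioration force all lower semicontinuous functions on Asplund spaces obeying them to have equal Clarke and Fréchet subdifferentials. The same rates force the remainder to improve, locally in the graph of the function, to one that is linear in the subgradient. For the remainder $c(1+\|x^*\|)^p\|y-x\|^2$ this happens if and only if $p<2$. Among functions continuous at the reference point, it happens if and only if $p\le 2$.

**Key words:** *Clarke regularity, epigraph, $\varphi$-convex function, primal lower nice function, subjet, uniform subdifferentiability*

**Mathematics Subject Classification:** *49J52, 46N10, 26B25*

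## 1 Introduction

Many classes of nonsmooth functions are defined by adding a remainder to the subgradient inequality of convex analysis. For functions which are not Lipschitzian, one must decide how that remainder may depend on the size of the subgradient. Three choices have been studied.

The first is linear dependence. It gives the primal lower nice functions of Poliquin [14] and their Hölderian variants [6]. The usual subdifferentials of these functions coincide ([8], [14], [15, Chapter 11]), and much is known about their epigraphs and their integration ([5], [7]). The second choice is polynomial dependence, as for the $\varphi$-convex functions of order $p$ used in evolution problems ([2], [9]). The third, made by Penot [13], is to ask only for uniformity on bounded sets of subgradients. It gives the boundedly uniformly subdifferentiable functions.

Two points in [13] lead one to compare these choices. Several of the notions considered there are transferred to epigraphs (see also [12]), but bounded uniform subdifferentiability is not. Moreover, [13, Prop. 3.7] asserts that on an Asplund space a continuous function with this property is regular, in the sense that its Clarke and Fréchet subdifferentials agree. We shall see that this assertion needs a restriction. So we ask: *how fast may the remainder deteriorate before regularity is lost?*

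Theorem 3.4 answers this question for lower semicontinuous functions on Asplund spaces. One summability condition on the remainder is necessary and sufficient for each of the following to hold throughout the corresponding class: (1) the remainder can locally be replaced by one that is linear in the subgradient, (2) the epigraph is boundedly uniformly normal, (3) the function is regular. Thus a class of this kind consists of regular functions only when its superlinear growth can be removed.

In particular, functions of order $p\in(1,2)$ satisfy a local estimate which is linear in the subgradient, with the optimal Hölder exponent $(2-p)/p$, whereas functions of order two need not be regular. We know of no earlier result of either kind. For the subclasses of continuous functions we treat only polynomial dependence, and then the critical order two falls on the regular side.

## 2 Preliminaries

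Throughout, $X$ is an Asplund space and $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous (l.s.c.) and finite at $\bar x$. Open and closed balls are written $B(x,r)$ and $B[x,r]$, and $r_+:=\max(r,0)$. The plane is Euclidean. We give $X\times\mathbb R$ the maximum norm, denote the epigraph of $f$ by $E_f$, and set $x_f:=(x,f(x))$ and
$$U_\rho:=\{x\in B(\bar x,\rho): f(x)<f(\bar x)+\rho\}.$$

The *Fréchet subdifferential* $\partial f(x)$ consists of those $x^*\in X^*$ for which $f(y)\ge f(x)+\langle x^*,y-x\rangle-o(\|y-x\|)$. The *Fréchet normal cone* $N(E,w)$ to a closed set $E$ is the subdifferential at $w$ of its indicator function. One has $x^*\in\partial f(x)$ if and only if $(x^*,-1)\in N(E_f,x_f)$. The *Clarke subdifferential* $\partial^Cf(x)$ is obtained in the same way from the Clarke normal cone $N^C(E_f,x_f)$. We call $f$ *regular at* $x$ if $\partial^Cf(x)=\partial f(x)$.

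Besides Ekeland's principle [3], we use three facts valid in Asplund spaces.

**(F1)** ([4], [11, Thm 2.33]) If $g$ is convex and continuous and $f+g$ has a finite local minimum at $u$, there are $z_n\to u$, $w_n\to u$, $z_n^*\in\partial f(z_n)$ and $w_n^*\in\partial g(w_n)$ with $f(z_n)\to f(u)$ and $\|z_n^*+w_n^*\|\to0$.

**(F2)** ([11, Lemma 2.37]) If $(x^*,0)\in N(E_f,x_f)$, there are $x_n\to x$, $x_n^*\in\partial f(x_n)$ and $\tau_n\to0_+$ with $f(x_n)\to f(x)$ and $\|\tau_nx_n^*-x^*\|\to0$.

**(F3)** ([11, Thms 2.35, 3.57]) For $E$ closed, $N^C(E,w)$ is the weak\* closed convex hull of the weak\* limits of sequences $w_n^*\in N(E,w_n)$ with $w_n\to w$ in $E$.

Irregularity will be detected as follows.

**Lemma 2.1.** *Suppose $f\ge0=f(0)$, $x_n\to0$, $f(x_n)\to0$, $x_n^*\in\partial f(x_n)$, $\tau_n\to0_+$ and $\tau_nx_n^*\to v^*$. Then $\mathbb R_+v^*\subset\partial^Cf(0)$.*

*Proof.* By (F3), the convex cone $N^C(E_f,(0,0))$ contains $(0,-1)$ and $(v^*,0)=\lim\tau_n(x_n^*,-1)$. □

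## 3 A Scale of Subdifferentiable Functions

Following [13, Def. 3.1(e)], $f$ is *boundedly uniformly subdifferentiable around* $\bar x$ if $\partial f(\bar x)\ne\emptyset$ and there is $\rho>0$ with the following property. For all $s,\varepsilon>0$ there is $\delta>0$ such that
$$\langle x^*,y-x\rangle\le f(y)-f(x)+\varepsilon\|y-x\|$$
whenever $x\in B(\bar x,\rho)$, $|f(x)-f(\bar x)|<\rho$, $x^*\in\partial f(x)$, $\|x^*\|\le s$ and $y\in B(x,\delta)$. A closed set is *boundedly uniformly normal* around one of its points if its indicator function has this property. This is a locally uniform relative of subsmoothness [1].

We make the dependence on $s$ explicit.

**Definition 3.1.** A *gauge* is a function $\mu:\mathbb R_+^2\to\mathbb R_+$, nondecreasing in each variable, such that
$$\lim_{t\to0_+}\mu(s,t)=0,\qquad \mu(s,\lambda t)\le\lambda\mu(s,t)\qquad(s,t\ge0,\ \lambda\ge1).$$

(a) The function $f$ is *$\mu$-subdifferentiable around* $\bar x$ if there is $\rho>0$ such that
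$$\langle x^*,y-x\rangle\le f(y)-f(x)+(1+\|x^*\|)\,\mu(\|x^*\|,\|y-x\|)\,\|y-x\| \tag{3.1}$$
for all $x,y\in U_\rho$ and all $x^*\in\partial f(x)$.

(b) It is *of linear type* around $\bar x$ if (a) holds for some gauge $\mu(s,t)=\omega(t)$ independent of $s$.

(c) It is *of order* $p\ge1$ around $\bar x$ if (a) holds with $\mu(s,t)=c(1+s)^{p-1}t$ for some $c>0$.

**Remarks.** (a) Property (a) holds around every point of $U_\rho$ as well. So the conclusions obtained below at $\bar x$ are valid at all these points.

(b) Gauges are continuous in $t$. Their scaling condition is only a normalization. Indeed, if $m:(0,\infty)\to\mathbb R_+$ is bounded and tends to $0$ at $0$, then
$$\widehat m(t):=\sup_{\tau>0}m(\tau)\min(1,t/\tau)$$
is a gauge independent of $s$ which majorizes $m$.

**Proposition 3.2.** *Suppose $\partial f(\bar x)\neq\emptyset$. Then $f$ is boundedly uniformly subdifferentiable around $\bar x$ if and only if it is $\mu$-subdifferentiable around $\bar x$ for some gauge $\mu$.*

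*Proof.* Suppose (3.1) holds on $U_\rho$. Let $x\in U_{\rho/2}$, $x^*\in\partial f(x)$, $\|x^*\|\le s$ and $\|y-x\|<\rho/(2+2s)$. Either $y\in U_\rho$ and (3.1) applies, or $f(y)-f(x)>\rho/2>\langle x^*,y-x\rangle$. This proves sufficiency.

Conversely, let $\rho_0$ be the radius in the definition of bounded uniform subdifferentiability. Choose $\rho\le\rho_0$ such that $f>f(\bar x)-\rho_0$ on $B(\bar x,\rho)$. Let $m_s(t)$ be the supremum of $0$ and of the numbers
$$t^{-1}\big(\langle x^*,y-x\rangle-f(y)+f(x)\big),$$
where $x,y\in U_\rho$, $\|y-x\|=t$, $x^*\in\partial f(x)$ and $\|x^*\|\le s$. Then $m_s(t)\to0$ as $t\to0_+$ and $m_s(t)\le s+2\rho_0/t$, so $m_s$ is bounded. Take $\mu(s,t):=\widehat{m_s}(t)$. □

The following example shows that some restriction on the gauge is needed for regularity.

**Example.** Let $p>2$ and $\nu:=(p-2)/(p-1)$. On $\mathbb R^2$ set $f(u,v):=0$ for $v\le0$ and
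$$f:=\xi^\nu,\qquad \xi(u,v):=2v+\frac{uv^2}{u^2+v^2}\qquad\text{for }v>0.$$
Then *$f$ is continuous and of order $p$ around $0$, and $0\in\partial f(0)$, but $f$ is not regular at $0$.*

Indeed, $\xi$ is smooth off the origin and positively homogeneous. For $v>0$ one has $3v/2\le\xi\le5v/2$ and $\partial_v\xi\ge1$. Hence, with $C$ denoting various constants,
$$v^\nu\le f\le Cv^\nu,\qquad C^{-1}v^{\nu-1}\le\|\nabla f\|\le Cv^{\nu-1},\qquad\|\nabla^2f\|\le Cv^{\nu-2}.$$
Let $x=(u,v)$, $y=(u',v')$ and $t:=\|y-x\|$. If $v>0$, then
$$\langle\nabla f(x),y-x\rangle-f(y)+f(x)\le Cv^{\nu-2}t^2\le C\|\nabla f(x)\|^pt^2.$$
The first inequality follows from Taylor's formula when $t\le v/2$, and from $f(y)\ge0$ when $t>v/2$. The second holds because $\nu-2=p(\nu-1)$.

If $v<0$, the only subgradient is $0$ and (3.1) is clear. If $v=0$, every subgradient has the form $(0,s)$ with $s\ge0$, and $sv'\le f(y)+s^pt^2$. This is obvious when $v'\le0$ or $s\le (v')^{\nu-1}$, and otherwise it follows from $s^{p-1}v'>1$. So $f$ is of order $p$.

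Finally, $\nabla f(0,v)=\nu(2v)^{\nu-1}(1,2)$ for $v>0$. Lemma 2.1 gives $(1,2)\in\partial^Cf(0)\setminus\partial f(0)$.

**Remark.** This example contradicts the second assertion of [13, Prop. 3.7]. The proof given there identifies $\partial^Cf$ with the closed convex hull of the limiting subdifferential, which leaves out the singular subgradients of a non-Lipschitzian function. The first assertion of that proposition, on softness, is not affected.

**Definition 3.3.** A sequence $(s_k)_{k\ge0}$ of positive numbers is *lacunary* if $s_{k+1}\ge2s_k$ for all $k$. A gauge $\mu$ is *summable* if some lacunary sequence satisfies
$$\sum_{k\ge0}\mu(s_{k+1},1/s_k)<\infty.$$

**Example.** Every gauge independent of $s$ is summable, since $(s_k)$ may grow as fast as one likes.

**Example.** Let $\mu(s,t)=\varphi(s)t^\alpha$, with $\varphi\geq 0$ nondecreasing and $0<\alpha\le1$. Then $\mu$ is summable if and only if
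$$\int_1^\infty\varphi(s)s^{-1-\alpha}\,ds<\infty. \tag{3.2}$$
For sufficiency take $s_k=2^k$. For necessity note that the integral over $[s_k,s_{k+1}]$ is at most $\alpha^{-1}\mu(s_{k+1},1/s_k)$.

We can now state the main result.

**Theorem 3.4.** *For a gauge $\mu$ the following assertions are equivalent. In (b)–(d), $f$ ranges over all l.s.c. functions, on all Asplund spaces, which are $\mu$-subdifferentiable around a point $\bar x$.*

(a) *The gauge $\mu$ is summable.*

(b) *Every such $f$ is of linear type around $\bar x$.*

(c) *The epigraph of every such $f$ is boundedly uniformly normal around $\bar x_f$.*

(d) *Every such $f$ is regular at $\bar x$.*

*If $\mu$ is not summable, (b)–(d) fail at $\bar x=0$ for a function on $\mathbb R^2$ which is continuous on its closed domain, satisfies (3.1) on the whole of that domain, and has $0\in\partial f(0)$.*

For instance, by (3.2), a remainder which for large $\|x^*\|$ behaves like $\|x^*\|^2(\log\|x^*\|)^{-a}\|y-x\|^2$ forces regularity exactly when $a>1$.

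The next three sections prove (a)⇒(b), (b)⇒(c)⇒(d) and (d)⇒(a), in that order.

## 4 Self-Improvement

In this section $f$ is $\mu$-subdifferentiable around $\bar x$. Shrinking $\rho$, we assume that $\rho\le1/2$ and that $f\ge f(\bar x)-1/2$ on $B(\bar x,\rho)$. Thus the oscillation of $f$ on $U_\rho$ is at most $1$.

For a very large subgradient, (3.1) is useful only at very short distances. We shall replace such a subgradient by successively smaller ones at nearby points. The difficulty is to keep its direction through an unbounded number of steps. In the next lemma an exponential penalty makes the change of direction depend *linearly* on the decrease of $f$, so that these contributions telescope.

**Lemma 4.1.** *Let $x\in U_\rho$, $x^*\in\partial f(x)$, $S:=\|x^*\|\ge1$ and $e^*:=x^*/S$. Let $R\in(0,S)$ and $t,\theta>0$ with $\theta\ge\mu(S,t)$. Suppose $B[x,r_0]\subset B(\bar x,\rho)$, where*
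$$r_0:=t\log\Big(2+\frac1{2\theta Rt}\Big).$$
*Then there are $z\in U_\rho\cap B(x,r_0)$ and $z^*\in\partial f(z)$ such that*
$$\|z^*-Re^*\|\le\beta R,\qquad\langle e^*,z-x\rangle\le\beta t,\qquad\text{where }\ \beta:=6\theta+\frac{2(f(x)-f(z))}{Rt}.$$

*Proof.* Set $\psi(r):=4\theta t(\exp(r/t)-1)$, so that $\psi'=4\theta+\psi/t$. Since $\exp(a)-1\ge\max(a,a^2)$ for $a\ge0$, we have
$$\mu(S,r)r\le\theta r\max(1,r/t)\le\psi(r)/4.$$
As $1+S\le2S$, relation (3.1) gives
$$\langle e^*,w-x\rangle\le\frac{f(w)-f(x)}S+\frac12\psi(\|w-x\|)\qquad(w\in U_\rho). \tag{4.1}$$

Choose $b$ with $f(x)<b<f(\bar x)+\rho$. On the closed set $Q:=\{w\in B[x,r_0]:f(w)\le b\}\subset U_\rho$, the function
$$G(w):=f(w)-R\langle e^*,w-x\rangle+R\psi(\|w-x\|)$$
is l.s.c. and bounded below. Ekeland's principle yields $u\in Q$ with $G(u)\le G(x)=f(x)$ which minimizes $G+R\theta\|\cdot-u\|$ on $Q$.

Put $r:=\|u-x\|$ and $D:=f(x)-f(u)\le1$. From $G(u)\le f(x)$ and (4.1) we get
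$$R\psi(r)\le D+R\langle e^*,u-x\rangle\le(1-R/S)D+R\psi(r)/2.$$
Hence $D\ge0$ and $\psi(r)\le2D/R$. It follows that $r<r_0$ and, by (4.1), that $\langle e^*,u-x\rangle\le D/R$.

Since $r<r_0$, $f(u)<b$ and the terms added to $f$ are continuous, $u$ is a local minimizer of $G+R\theta\|\cdot-u\|$ on $X$. By (F1) there are $z_n\to u$ and $z_n^*\in\partial f(z_n)$ with $f(z_n)\to f(u)$ and
$$\limsup_n\|z_n^*-Re^*\|\le R(\psi'(r)+\theta)\le R\Big(5\theta+\frac{2D}{Rt}\Big).$$
The values of $\beta$ associated with $z_n$ tend to $6\theta+2D/(Rt)$. So $(z_n,z_n^*)$ has the required properties for large $n$. □

**Proposition 4.2.** *Let $x,y\in U_{\rho/12}$ with $\ell:=\|y-x\|>0$. Let $\lambda\ge1$, let $(s_k)$ be lacunary with $s_0=\lambda/\ell$, and set*
$$\eta:=\frac1\lambda+\sum_{k\ge0}\mu(s_{k+1},\lambda/s_k).$$
*Then every $x^*\in\partial f(x)$ satisfies*
$$\langle x^*,y-x\rangle\le f(y)-f(x)+500\,(1+\|x^*\|)\,\eta\,\ell.$$

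*Proof.* Set $t_k:=\lambda/s_k$, so that $t_0=\ell$ and $t_k\le2^{-k}\ell$. Note that $s_0\ge4$ and $B[x,5\ell]\subset B(\bar x,\rho)$.

If $\|x^*\|\le s_0$, then $\mu(\|x^*\|,\ell)\le\eta$ and (3.1) suffices. So let $n\ge1$ be such that $s_{n-1}<\|x^*\|\le s_n$. Then $f(x)-f(y)\le1\le\eta\lambda\le\eta\ell\|x^*\|$. It is therefore enough to prove
$$\langle x^*/\|x^*\|,y-x\rangle\le486\,\eta\ell. \tag{4.2}$$
This is trivial unless $\eta<1/36$, which we assume. Put
$$\theta_k:=\mu(s_{k+1},t_k)+2^{-k}\eta,\qquad d_k:=t_k\log(2+2^k).$$
Then
$$\sum_k\theta_k=3\eta-\frac1\lambda,\qquad\sum_kd_k\le\ell\log2\sum_k2^{-k}(k+2)<5\ell.$$

Starting from $(x_n,x_n^*):=(x,x^*)$, we construct $x_k\in U_\rho$ and $x_k^*\in\partial f(x_k)$ for $k=n-1,\dots,0$. With the notation
$$e_k^*:=\frac{x_k^*}{\|x_k^*\|},\qquad\beta_k:=6\theta_k+\frac4\lambda\big(f(x_{k+1})-f(x_k)\big),$$
they will satisfy $\beta_k\ge0$ and
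$$\|x_k-x_{k+1}\|\le d_k,\qquad\langle e_{k+1}^*,x_k-x_{k+1}\rangle\le\beta_k\ell, \tag{4.3}$$
$$s_k/4<\|x_k^*\|\le s_k,\qquad\|e_k^*-e_{k+1}^*\|\le2\beta_k. \tag{4.4}$$

Suppose the construction has reached the index $k+1$. Then $2\le s_k/2<\|x_{k+1}^*\|\le s_{k+1}$. We apply Lemma 4.1 to $(x_{k+1},x_{k+1}^*)$ with $R=s_k/2$, $t=t_k$ and $\theta=\theta_k$. Here $2Rt=\lambda$ and $1/(\theta_k\lambda)\le2^k$. So the radius in the lemma is at most $d_k$, and the corresponding ball lies in $B[x,5\ell]$.

We obtain $(x_k,x_k^*)$ with $\|x_k^*-Re_{k+1}^*\|\le\beta_kR$. In particular $\beta_k\ge0$, and (4.3) holds. Moreover,
$$\sum_{j=k}^{n-1}\beta_j\le6\Big(3\eta-\frac1\lambda\Big)+\frac4\lambda\big(f(x)-f(x_k)\big)\le18\eta<\frac12. \tag{4.5}$$
Thus $\|x_k^*/R-e_{k+1}^*\|\le\beta_k<1/2$. This gives (4.4) and completes the construction.

Now $\|y-x_0\|\le6\ell$ and $1\le s_0/4<\|x_0^*\|\le s_0$. Relation (3.1) at $(x_0,x_0^*)$ yields
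$$\langle e_0^*,y-x_0\rangle\le\frac4{s_0}+12\ell\,\mu(s_0,6\ell)\le\frac{4\ell}\lambda+72\ell\,\mu(s_1,t_0)\le72\eta\ell.$$
By (4.4) and (4.5), $\|e_n^*-e_k^*\|\le36\eta$ for all $k$. Using (4.3), we conclude that
$$\begin{aligned}\langle e_n^*,y-x\rangle&=\langle e_n^*,y-x_0\rangle+\sum_{k<n}\langle e_n^*,x_k-x_{k+1}\rangle\\&\le(72+36\cdot6)\eta\ell+(18+36\cdot5)\eta\ell=486\,\eta\ell.\end{aligned}$$
This is (4.2). □

*Proof of (a)⇒(b) in Theorem 3.4.* Let $\eta(\ell)$ be the infimum of the numbers $\eta$ of Proposition 4.2, over all admissible $\lambda$ and $(s_k)$. Let $(a_j)$ be a lacunary sequence with $\sum_j\mu(a_{j+1},1/a_j)<\infty$, and fix $\lambda\ge1$.

For small $\ell$, choose $j$ with $a_j\le2\lambda/\ell<a_{j+1}$. The sequence $\lambda/\ell,a_{j+1},a_{j+2},\dots$ is lacunary, and $\ell\le2\lambda/a_j$. Hence
$$\eta(\ell)\le\frac1\lambda+2\lambda\sum_{i\ge j}\mu(a_{i+1},1/a_i).$$
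Letting $\ell\to0_+$ and then $\lambda\to\infty$, we see that $\eta(\ell)\to0$. Set $m:=500\min(\eta(\cdot),1)$. By Proposition 4.2, (3.1) holds with the gauge $\widehat m$ on $U_{\rho'}$ for small $\rho'>0$. □

## 5 From Functions to Epigraphs

The two implications of this section follow familiar lines. The second is the limiting argument of [13, Props 3.6, 3.7], applied to normal cones, where no singular part can be missed.

*Proof of (b)⇒(c) in Theorem 3.4.* Suppose (3.1) holds on $U_\rho$ with a gauge $\omega$ independent of $s$. Let $w=(x,r)$ and $w'=(y,r')$ belong to $E_f\cap B(\bar x_f,\rho)$, so that $x,y\in U_\rho$. Let $w^*=(x^*,-\tau)\in N(E_f,w)$; necessarily $\tau\ge0$. It suffices to show that
$$\langle w^*,w'-w\rangle\le(\tau+\|x^*\|)\,\omega(\|y-x\|)\,\|y-x\|. \tag{5.1}$$

If $\tau>0$, then $r=f(x)$ and $x^*/\tau\in\partial f(x)$. Multiplying (3.1) by $\tau$ and using $r'\ge f(y)$, we get (5.1).

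If $\tau=0$, then $(x^*,0)\in N(E_f,x_f)$, because $E_f+(0,r-f(x))\subset E_f$. Take $x_n,x_n^*,\tau_n$ as in (F2). For large $n$ we have $x_n\in U_\rho$. Write (3.1) at $(x_n,x_n^*)$, multiply by $\tau_n$ and pass to the limit. □

*Proof of (c)⇒(d) in Theorem 3.4.* Put $E:=E_f$ and $w:=\bar x_f$. Let $w_i\to w$ in $E$, and let $w_i^*\in N(E,w_i)$ be a bounded net with weak\* limit $w^*$. Given $\varepsilon>0$, there is $\delta>0$ such that, eventually,
$$\langle w_i^*,w'-w_i\rangle\le\varepsilon\|w'-w_i\|\qquad(w'\in E\cap B(w_i,\delta)).$$
Passing to the limit, we find $w^*\in N(E,w)$.

Taking $w_i=w$ and using the Krein–Šmulian theorem, we see that the convex cone $N(E,w)$ is weak\* closed. Since weak\* convergent sequences are bounded, this cone also contains all the limits appearing in (F3). Thus $N^C(E,w)=N(E,w)$, and $f$ is regular at $\bar x$. □

## 6 Irregular Functions

We perturb a sublinear function so that its level curves turn a little whenever the slope doubles. Many small turns at successive scales then add up to a fixed angle, as in the classical constructions of slowly turning spirals. The first lemma builds a function from the perturbations.

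**Lemma 6.1.** *Let $\mu$ be a gauge. Let $\gamma_k$ $(k\ge1)$ be nonnegative $C^1$ functions on $\mathbb R$ with compact supports in $(0,\infty)$. Put $g_0:=0$, $g_k:=\gamma_1+\dots+\gamma_k$ and $g:=\sum_k\gamma_k$. Assume that:*

(i) *$\gamma_k(u)\le q_ku$ for $u>0$, where $\sum_k2^kq_k<\infty$;*

(ii) *$|g_k'(u)-g_k'(u')|\le\mu(2^{k+1},|u-u'|)$ for all $k,u,u'$;*

(iii) *$g$ has arbitrarily small positive zeros.*

*Then there are $A>0$ and a function $f$ on $\mathbb R^2$ with the following properties.*

(a) *Its domain is the closed set $\{(u,v):v+g(u)\le0\}$. On this set $f$ is continuous and $0\le f(u,v)\le Au_+$.*

(b) *Relation (3.1) holds for all $x,y\in\operatorname{dom}f$ and $x^*\in\partial f(x)$.*

(c) *The first coordinate of every element of $\partial f(0)$ is at most $A$.*

(d) *If $u>0$ and $g_k'(u)\to m$, there are $v_k\to-g(u)$ and $\tau_k\to0_+$ such that $f$ is differentiable at $(u,v_k)$ and $\tau_k\nabla f(u,v_k)\to(m,1)$.*

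*Proof.* For $k\ge0$ set $w_k:=\sum_{i>k}(q_i+4^{-i})$. By (i), $A:=\sum_k2^{k+2}w_k$ is finite. Define
$$\xi_k(u,v):=v+w_ku+g_k(u),\qquad f:=\sum_{k\ge0}2^{k+2}(\xi_k)_+.$$
The function $g$ is continuous, and $\xi_k(u,v)\to v+g(u)$. For $u>0$ this sequence is strictly decreasing, by (i). If $v+g(u)>0$, then $f(u,v)=+\infty$. Otherwise $(\xi_k)_+\le w_ku_+$, so the series converges uniformly on bounded parts of the domain. This proves (a).

To prove (b) and (c), let $x=(u,v)\in\operatorname{dom}f$ and $x^*\in\partial f(x)$.

*Case 1: $u\le0$.* The function $F(u',v'):=\sum_k2^{k+2}(v'+w_ku')_+$ is sublinear, $F\le f$, and $F(x)=f(x)=0$. If $u<0$, then $f=F$ near $x$. If $u=0>v$, both functions vanish near $x$, since $\xi_k(u',v')\le v'+w_0|u'|$. If $x=0$, then by (iii), for each $y$ there are arbitrarily small $\tau>0$ with $f(\tau y)=\tau F(y)$, so that $\langle x^*,y\rangle\le F(y)$. Taking $y=(1,0)$ gives (c).

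In all three situations $x^*$ is a subgradient of the convex function $F$ at $x$. Hence (3.1) holds with no remainder.

*Case 2: $u>0$ and $v+g(u)=0$.* All the numbers $\xi_k(x)$ are positive. So for each $k$ we have $f(u,v-\tau)\le f(x)-2^{k+2}\tau$ for small $\tau>0$. Thus $\partial f(x)$ is empty, and this case does not occur.

*Case 3: $u>0$ and $v+g(u)<0$.* Near $x$ only finitely many terms of the series are nonzero. The directional derivative of this finite sum shows that
$$x^*=\sum_k2^{k+2}\alpha_k\nabla\xi_k(x),$$
where $\alpha_k\in[0,1]$ is a subgradient of $r\mapsto r_+$ at $\xi_k(x)$. The second coordinate of $x^*$ is $s:=\sum_k2^{k+2}\alpha_k\le\|x^*\|$.

If $k\ge1$ and $\alpha_k>0$, then $\xi_{k-1}(x)>\xi_k(x)\ge0$. Therefore $\alpha_{k-1}=1$ and $\|x^*\|\ge2^{k+1}$. Using (ii) and the linearity of $\xi_0$, we obtain, with $t:=\|y-x\|$,
$$f(y)-f(x)\ge\sum_k2^{k+2}\alpha_k\big(\xi_k(y)-\xi_k(x)\big)\ge\langle x^*,y-x\rangle-s\,\mu(\|x^*\|,t)\,t.$$
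This proves (b).

For (d), choose $v_k$ with $\xi_{k+1}(u,v_k)<0<\xi_k(u,v_k)$. Then $v_k\to-g(u)$ and
$$\nabla f(u,v_k)=\sum_{i\le k}2^{i+2}\big(w_i+g_i'(u),1\big).$$
Take $\tau_k:=(\sum_{i\le k}2^{i+2})^{-1}$. □

The next lemma distributes a fixed angle among the scales. It is a discrete analogue of Frostman's lemma ([10, Chapter 8]).

**Lemma 6.2.** *If $\mu$ is not summable, there is $c>0$ with the following property. For every $\lambda\in(0,1]$ and every integer $l_0\ge1$, there are an integer $n_0>l_0$ and numbers $\theta_k\ge0$ $(l_0\le k<n_0)$, with sum $c$, such that*
$$\sum_{l\le k<n}\theta_k\le\mu(2^n,\lambda2^{-l})\qquad(l_0\le l<n\le n_0). \tag{6.1}$$

*Proof.* Let $\mu_\infty(t):=\sup_s\mu(s,t)$. If $\inf_{t>0}\mu_\infty(t)$ were $0$, a lacunary sequence with $\mu_\infty(1/s_k)\le2^{-k}$ would make $\mu$ summable. So we can fix $c$ with $0<c<\inf_{t>0}\mu_\infty(t)$.

Define the cost of a chain of integers $l_0<l_1<\dots<l_m$ to be $\sum_{i<m}\mu(2^{l_{i+1}},\lambda2^{-l_i})$. The chains starting at $l_0$ with cost at most $c$ form a tree. It is finitely branching, by the choice of $c$. An infinite branch would give $\sum_i\mu(2^{l_{i+1}},2^{-l_i})\le c/\lambda$, which is excluded. By König's lemma the tree is finite.

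Let $d(n)$ be the least cost of a chain from $l_0$ to $n$. Then $d(l_0)=0$ and $d(n_0)>c$ for some $n_0$. Shortening or deleting the last step of a chain shows that $d$ is nondecreasing. Adding a step shows that $d(n)\le d(l)+\mu(2^n,\lambda2^{-l})$ for $l<n$. It remains to set
$$\theta_k:=\min(d(k+1),c)-\min(d(k),c).\qquad\square$$

Fix a $C^2$ function $\chi:\mathbb R\to[0,2]$ which vanishes outside $[-1,1]$ and satisfies $\chi(u)=1+u$ for $|u|\le1/2$. Set
$$\kappa:=\frac1{4\max|\chi''|}\le1,\qquad u_j:=2^{-j},\qquad I_j:=[3u_j/4,\,5u_j/4]\quad(j\ge1).$$
The intervals $I_j$ are disjoint, with a gap between any two consecutive ones.

*Proof of (d)⇒(a) and of the last assertion of Theorem 3.4.* Suppose $\mu$ is not summable. Apply Lemma 6.2 successively with $\lambda=4^{-j}$, $j=1,2,\dots$. This splits the positive integers into consecutive finite blocks $\Lambda_j$, each carrying weights $\theta_k$ which have sum $c$ and satisfy (6.1). For $k\in\Lambda_j$ put
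$$t_k:=4^{-j}2^{-k},\qquad\gamma_k(u):=\kappa\theta_kt_k\,\chi\Big(\frac{u-u_j}{t_k}\Big).$$

We check the hypotheses of Lemma 6.1. The support of $\gamma_k$ lies in $I_j$, so (iii) holds. Condition (i) holds with $q_k:=4\kappa\theta_kt_k/u_j$, since $\sum_k2^kq_k=4\kappa c\sum_j2^{-j}$.

For (ii), fix $n$ and $u<u'$, and set $t:=u'-u$ and $M:=\mu(2^{n+1},t)$. At most two blocks contribute to $g_n'(u')-g_n'(u)$, namely those for which $I_j$ contains $u$ or $u'$. Consider one of them, and let $k\in\Lambda_j$ with $k\le n$. The function $\gamma_k''$ is bounded by $\theta_k/(4t_k)$ in absolute value, and vanishes outside
$$J_k:=\{r:t_k/2<|r-u_j|<t_k\}.$$
These sets are pairwise disjoint, and $J_k$ has length $|J_k|=t_k$. We have
$$|\gamma_k'(u')-\gamma_k'(u)|\le\frac{\theta_k}{4t_k}\,|J_k\cap[u,u']|.$$
By (6.1), the weights of the indices with $t_k\le t$ add up to at most $M$. So these indices contribute at most $M/4$. If $t_k>t$, then $\theta_k\le\mu(2^{k+1},t_k)\le Mt_k/t$. Since the sets $J_k$ are disjoint, these indices also contribute at most $M/4$. Adding the two blocks gives (ii).

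Let $f$ be the function of Lemma 6.1. It satisfies (3.1) on its domain, and $0\in\partial f(0)$. For each $j$ we have $g_n'(u_j)=\kappa c$ for large $n$. By Lemma 6.1(a), (d) and a diagonal choice, Lemma 2.1 applies with $v^*=(\kappa c,1)$. So $\partial^Cf(0)$ contains the ray $\mathbb R_+(\kappa c,1)$. By Lemma 6.1(c), $\partial f(0)$ does not.

Thus $f$ is not regular at $0$. The arguments of Section 5 apply to each individual function, so $f$ also violates (b) and (c). □

## 7 Functions of Order $p$

For polynomial growth the preceding estimates give the best possible modulus.

**Theorem 7.1.** *Let $1<p<2$ and $\sigma:=(2-p)/p$.*

(a) *If $f$ is l.s.c. on an Asplund space and of order $p$ around $\bar x$, there are $C,\rho>0$ such that*
$$\langle x^*,y-x\rangle\le f(y)-f(x)+C(1+\|x^*\|)\|y-x\|^{2/p}$$
*for all $x,y\in U_\rho$ and $x^*\in\partial f(x)$.*

(b) *If $\omega$ is a gauge independent of $s$ with $\omega(t)=o(t^\sigma)$ as $t\to0_+$, there is an l.s.c. function on $\mathbb R^2$ which is of order $p$ around $0$ but not $\omega$-subdifferentiable around $0$.*

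*Proof.* (a) In Proposition 4.2 take $s_k:=2^k\lambda/\ell$. Then $\mu(s_{k+1},\lambda/s_k)\le4c\lambda s_k^{p-2}$. Hence
$$\eta\le\lambda^{-1}+C'\lambda^{p-1}\ell^{2-p},$$
where $C'$ depends only on $c$ and $p$. The choice $\lambda:=\ell^{-\sigma}\ge1$ gives $\eta\le(1+C')\ell^\sigma$, and $1+\sigma=2/p$.

(b) Given integers $4\le k_1<k_2<\cdots$, set
$$t_j:=2^{-j-k_jp/2},\qquad\theta_j:=2^{k_j(p-1)}t_j=2^{-2j(p-1)/p}\,t_j^\sigma.$$
Thus $2^{-j}t_j^\sigma\le\theta_j\le1$. We choose the $k_j$ so large that $\omega(2t_j)\le\theta_j/j$. Let
$$\gamma_{k_j}(u):=\kappa\theta_jt_j\,\chi\Big(\frac{u-u_j}{t_j}\Big),$$
and let all the other $\gamma_k$ vanish.

The support of $\gamma_{k_j}$ lies in $I_j$. Moreover, $2^{k_j}\theta_jt_j=4^{-j}$ and $|g_k''|\le2^{k(p-1)}$. So Lemma 6.1 applies with $q_{k_j}=4\kappa\theta_jt_j/u_j$, the other $q_k$ being $0$, and with $\mu(s,t)=(1+s)^{p-1}t$. It yields a function $f$ of order $p$.

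Suppose $f$ is $\omega$-subdifferentiable around $0$. Put $m_j:=\kappa\theta_j\le1$. Then $g(u_j)=m_jt_j$, $g(u_j+t_j)=0$, and $g_k'(u_j)=m_j$ for $k\ge k_j$. For large $j$, write (3.1) with the gauge $\omega$, with $y:=(u_j+t_j,0)$, and with $x:=(u_j,v_k)$ as in Lemma 6.1(d). Multiply by $\tau_k$ and let $k\to\infty$. Since $y-x\to t_j(1,m_j)$, we get
$$2m_jt_j\le(1+m_j^2)\,t_j\,\omega(2t_j)\le2t_j\theta_j/j.$$
Thus $\kappa\le1/j$ for all large $j$, a contradiction. □

We end with the role of continuity. Here continuity at $\bar x$ is meant on $X$, not merely relative to the domain.

**Corollary 7.2.** *Let $p\ge1$, and consider l.s.c. functions on Asplund spaces which are of order $p$ around a point $\bar x$.*

(a) *All of them are regular at $\bar x$ if and only if $p<2$.*

(b) *All those which are continuous at $\bar x$ are regular at $\bar x$ if and only if $p\le2$.*

*Both statements remain true with "of linear type around $\bar x$" in place of "regular at $\bar x$".*

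*Proof.* Both versions of (a) follow from Theorem 3.4 and (3.2). By Section 5, functions of linear type are regular. So the first example of Section 3 settles both versions of (b) for $p>2$. It remains to show that a function of order $2$ which is continuous at $\bar x$ is of linear type.

Let (3.1) hold on $U_\rho$ with $\mu(s,t)=c(1+s)t$, where $c\ge1$. Choose $r\in(0,1)$ such that $B(\bar x,2r)\subset U_\rho$ and the oscillation of $f$ on this ball is less than $1/(64c)$. Suppose that $x\in B(\bar x,r)$, $x^*\in\partial f(x)$ and $S:=\|x^*\|\ge1/r$. Take a unit vector $h$ with $\langle x^*,h\rangle\ge S/2$, and put $t:=1/(16cS)<r$. Then
$$f(x+th)-f(x)\ge St/2-4cS^2t^2=1/(64c),$$
which is impossible. Hence $\partial f$ is bounded near $\bar x$, and $f$ is of order $1$ around $\bar x$. □
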